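# Sharp Limits of Cluster Recovery from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamlath, Lattanzi, Norouzi-Fard and Svensson showed that, under proportional noise, a good center for every cluster can be recovered even when almost all labels are resampled, provided that each cluster has $\log^{200}n$ points. We determine how far this per-cluster guarantee can be improved.

Suppose that $n$ points form $k\to\infty$ clusters of size at least $s$, and that each label is resampled with probability $\varepsilon$. Under proportional noise with $\varepsilon\to1$ and $\ln k=o(s)$, the best approximation factor is $1/(1-\tau)$, where $\tau\sim\sqrt{2\ln k/s}/(1-\varepsilon)$. Under uniform noise with $s+\ln k=o(\varepsilon n/k)$, it is $\max\{1+2\tau,1/(1-\tau)\}$, where $\tau\sim\sqrt{2\varepsilon(n/k)\ln k}/((1-\varepsilon)s)$.

The lower bounds are unconditional and hold for clusterings within $1+o(1)$ of the k-means optimum. When $\tau$ exceeds $1$ by a constant, no finite per-cluster factor is possible, even for exactly optimal clusterings. One polynomial-time estimator gives all the upper bounds, in every dimension.

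**Keywords:** k-means, noisy labels, minimax lower bounds, sharp thresholds.

## 1. Introduction

The k-means objective is a standard way to summarize a set $P\subset\mathbb R^d$ of $n$ points. Write $\mathrm{cost}(O,c)=\sum_{p\in O}\|p-c\|^2$. The task is to choose a partition $O_1,\dots,O_k$ of $P$ and centers $c_1,\dots,c_k$ that minimize $\sum_i\mathrm{cost}(O_i,c_i)$. We denote the minimum by OPT.

Gamlath et al. (2022) asked what can be gained from a randomly corrupted copy of the cluster labels. Independently, each point keeps its label with probability $\eta=1-\varepsilon\in(0,1)$ and otherwise draws a new one. The new label is $i$ with probability $|O_i|/n$ in the *proportional* model, and with probability $1/k$ in the *uniform* model.

Call a center $c$ *$\rho$-accurate* for a cluster $O$ with centroid $o$ if
$$\mathrm{cost}(O,c)\le\rho\cdot\mathrm{cost}(O,o).$$
An algorithm achieves *$\rho$-recovery* if its $i$-th center is $\rho$-accurate for $O_i$ for every $i$. For an optimal clustering, this implies a $\rho$-approximation.

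In the proportional model, their Theorem 3.1 gives $(1+O(1/\log n))$-recovery when $\eta\ge1/\log n$ and all clusters have at least $\log^{200}n$ points. In the uniform model, their Theorem 4.1 bounds only the total cost. They observe that their method for locating an individual cluster stops working at size about $\sqrt{n/k}$. We ask which of these limitations are inherent.

**Our results and overview of techniques.** Let $\psi(x)=1/(1-x)$ for $x<1$ and $\psi(x)=\infty$ otherwise. In the informal statements below, $\tau$ is determined up to a factor $1+o(1)$.

We start with *noisy center estimation*, the one-cluster problem on which both of their algorithms rest.

**Theorem 1.1** *(Informal version of Theorem 2.1) Consider a cluster of known size $m$ whose label is drawn by a resampled point with probability $\delta\in[m/n,1/3]$. Let $\sigma^2$ be the variance of the number of points with that label. For failure probability $e^{-L}$ with $1\ll L\ll\sigma^2$, the best accuracy is $\psi(\tau)$, where $\tau=\sigma\sqrt{2L}/(\eta m)$.*

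The obstruction is already visible on a line. A cluster located entirely at $0$ forces the output $0$. If a fraction $\tau$ of it lies at $1$ instead, that output loses a factor $1/(1-\tau)$. Other points at both locations produce enough false labels to hide the difference.

For $k\to\infty$ clusters whose sizes are unknown but at least $s$, we obtain the following.

**Theorem 1.2** *(Informal version of Theorem 3.1) In the proportional model with $\ln k=o(\varepsilon s)$, let $\tau=\sqrt{2\varepsilon\ln k/s}/\eta$. The best recovery factor lies between $\psi(\tau)$ and $\psi((1+4\eta)\tau)$.*

As $\varepsilon\to1$, the size requirement $\log^{200}n$ thus becomes a sharp threshold at $2\ln k/\eta^2$, independent of $n$. For fixed $\varepsilon$, the best excess is $\Theta(\sqrt{\ln k/s})$. In comparison, the mean of $r$ uniformly sampled members has expected excess at most $1/r$. Corrupting labels is therefore quadratically worse than erasing them.

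**Theorem 1.3** *(Informal version of Theorem 4.1) In the uniform model with $s+\ln k=o(\varepsilon n/k)$, let $\tau=\sqrt{2\varepsilon(n/k)\ln k}/(\eta s)$. The best recovery factor is $\max\{1+2\tau,\psi(\tau)\}$.*

The barrier near $\sqrt{n/k}$ therefore applies to all algorithms. In particular, Theorem 4.1 of Gamlath et al. cannot be strengthened to a per-cluster guarantee.

Our estimator gives each point a signed weight that is an unbiased estimate of its membership in the cluster. It maps the points to a sphere by stereographic projection. It then adjusts the center and scale of the projection until the weighted sum of the images takes a prescribed value. One algebraic inequality turns this balance condition into the exact approximation factor. A maximal inequality controls the noise at all centers and scales at once, with no dependence on $n$ or $d$.

Our lower bounds concern recovery and make no claim about the total cost. The impossibility for $\tau>1$ holds for exactly optimal clusterings. The finite lower bounds in Theorems 1.2 and 1.3 use clusterings of cost $(1+o(1))\mathrm{OPT}$. We leave open whether exact optimality permits better factors when $\tau<1$.

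**Related work.** The closest result is Theorem 2.3 of Gamlath et al. (2022). It gives accuracy $1+O(1/\log n)$ for $L=m^{0.2}$, assuming $m\ge\log^{200}n$, $\eta\ge1/\log n$ and $\delta n\le m^{1.1}/\log^2n$. It needs only approximate parameters. Given exact ones, we obtain $1+O(m^{-0.35})$ on the same instances.

Ergun et al. (2022) and Nguyen et al. (2023) study adversarial labels with error rate $\alpha$. The latter achieve a per-cluster factor $1+O(\alpha/(1-2\alpha))$ for $\alpha<1/2$. Fan and Shin (2025) treat general metrics. These bounds require a correct majority in each label and do not improve as the clusters grow.

Several of our ingredients are known:

- Debiasing noisy labels appears in Natarajan et al. (2013) and in Gamlath et al. (2022).
- Our estimator is a signed version of the conformal barycenter of Douady and Earle (1986), which is closely related to Student-$t$ estimation (Kent and Tyler, 1991).
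- Dimension-free bounds on kernel sums are standard at a single scale (Gretton et al., 2012).
- A similar square-root slowdown occurs in locally private mean estimation (Duchi et al., 2018).
- Our lower bounds use Le Cam's two-point method.

## 2. Noisy Center Estimation

Let $O\subseteq P$ be an unknown set of $m$ points, and let $q=\varepsilon\delta$. We observe $P$ and independent bits $Y_p$ with
$$\mathbb EY_p=q+\eta\,\mathbf 1[p\in O].$$
The bit $Y_p$ records whether $p$ carries the label of $O$. Set
$$\sigma^2=\sum_p\mathrm{Var}\,Y_p=(n-m)q(1-q)+m(\eta+q)(\varepsilon-q).$$
For $L\ge1$, write $T(V)=\sqrt{2VL}+K(\sqrt V+L)$, where $K\ge1$ is the absolute constant of Lemma 2.4.

Throughout, *polynomial time* means a number of arithmetic operations polynomial in $n$, $d$ and the logarithm of the aspect ratio of $P$. Lower bounds apply to all randomized algorithms, regardless of running time.

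**Theorem 2.1** *Suppose that $\varepsilon,\delta,m$ and $L\ge1$ are given.*

*(a) If $t=T(\sigma^2)/\eta+1<m$, a polynomial-time algorithm finds a $\psi(t/m)$-accurate center with probability at least $1-e^{-L}$.*

*(b) Fix $\gamma\in(0,1)$. Consider a sequence of parameters with $m/n\le\delta\le1/3$, $L\to\infty$ and $L=o(\sigma^2)$, and let $\tau=\sigma\sqrt{2L}/(\eta m)$. Eventually, for every finite $\rho\le\psi((1-\gamma)\tau)$, there is a set $P$ on which every algorithm, for some $O$, fails to be $\rho$-accurate with probability greater than $e^{-L}$.*

In the regime of (b) we have $t/m=(1+o(1))\tau$, so the two parts match. All lower bounds are proved in Appendix C.

### Overview of the techniques

Define the unit vectors
$$\Phi(x)=\frac{(2x,\;1-\|x\|^2)}{1+\|x\|^2}\in\mathbb R^{d+1},\qquad \Phi_{c,R}(p)=\Phi\Big(\frac{p-c}{R}\Big).$$
For weights $w\in\mathbb R^P$, write $w(P)=\sum_pw_p$.

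**Definition 2.2** *The discrepancy between $w$ and $O$ is*
$$\mathrm{disc}(w,O)=\sup_{c\in\mathbb R^d,\,R>0}\Big\|\sum_{p\in P}w_p\Phi_{c,R}(p)-\sum_{p\in O}\Phi_{c,R}(p)\Big\|.$$

Letting $R\to\infty$ shows that $|w(P)-m|\le\mathrm{disc}(w,O)$. The first lemma converts small discrepancy into an accurate center.

**Lemma 2.3** *There is a deterministic algorithm BALANCE$(P,w,v)$ with the following guarantee. If $t\ge\mathrm{disc}(w,O)+1$ and $t-m<v\le m-t$, its output $c$ satisfies*
$$\mathrm{cost}(O,o)\ge\frac{m+v-t}{2m}\,\mathrm{cost}(O,c).$$
*It runs in polynomial time whenever $\sum_p|w_p|$ is polynomial in $n$.*

The second lemma bounds the noise. The parameter $\alpha$ will let us handle an unknown $\delta$.

**Lemma 2.4** *Let $\xi_p=Y_p-\mathbb EY_p$ and $\alpha\in[0,1]$. Put*
$$\Phi^\alpha_{c,R}(p)=\Phi_{c,R}(p)-\frac\alpha n\sum_{p'\in P}\Phi_{c,R}(p').$$
*Suppose that $V\ge\sigma^2$, and that $V\ge\mathrm{Var}\sum_p\xi_p\langle u,\Phi^\alpha_{c,R}(p)\rangle$ for all $c,R$ and unit vectors $u$. With probability at least $1-e^{-L}$,*
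$$Z:=\max\Big\{\Big|\sum_p\xi_p\Big|,\ \sup_{c,R}\Big\|\sum_p\xi_p\Phi^\alpha_{c,R}(p)\Big\|\Big\}\le T(V).$$

Both lemmas are proved in Appendix B.

**Proof of Theorem 2.1(a)** Set $w_p=(Y_p-q)/\eta$. Lemma 2.4 with $\alpha=0$ and $V=\sigma^2$ gives $\mathrm{disc}(w,O)\le t-1$ with the required probability. Apply Lemma 2.3 with $v=m-t$. Since $t<m$ implies $\eta\ge1/n$, we have $\sum_p|w_p|\le n^2$. ∎

## 3. Proportional Noise

In this section and the next, $\gamma\in(0,1)$ is fixed and $k\to\infty$. The algorithm knows $\varepsilon$ and a lower bound $s$ on the cluster sizes. It does not know the sizes themselves.

**Theorem 3.1** *In the proportional model, suppose that $\ln k=o(\varepsilon s)$, and let $\tau=\sqrt{2\varepsilon\ln k/s}/\eta$.*

*(a) If $\tau'=(1+\gamma)(1+4\eta)\tau<1$, a polynomial-time algorithm achieves $\psi(\tau')$-recovery with probability $1-o(1)$, for every $n$ and every clustering with sizes at least $s$.*

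*(b) Let $\rho\le\psi((1-\gamma)\tau)$ be finite. There are a point set and a distribution over its clusterings on which every algorithm achieves $\rho$-recovery with probability $o(1)$. These clusterings have sizes at least $s$ and cost $(1+o(1))\mathrm{OPT}$. If $(1-\gamma)\tau\ge1$, they are optimal.*

**Proof of (a)** Take $L=\ln k+\ln\ln k$, so that $ke^{-L}=o(1)$. Fix a cluster $O$ of size $m\ge s$, and let $N=\sum_pY_p$. Here $q=\varepsilon m/n$ and $N-m=\sum_p\xi_p$. The weights $w_p=(Y_p-\varepsilon N/n)/\eta$ satisfy
$$\sum_pw_p\Phi_{c,R}(p)-\sum_{p\in O}\Phi_{c,R}(p)=\frac1\eta\sum_p\xi_p\Phi^\varepsilon_{c,R}(p).$$

Let $f:P\to[-1,1]$ have average $\bar f$. Then $(f-\varepsilon\bar f)^2$ is at most $4$ everywhere and at most $1$ on average. Also, $\mathrm{Var}\,Y_p\le q+\varepsilon\eta\mathbf 1[p\in O]$. Hence Lemma 2.4 applies with $\alpha=\varepsilon$ and $V=\varepsilon(1+4\eta)m$.

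Condition on its conclusion. Uniformly in $m\ge s$, we have $T(V)=(1+o(1))\sqrt{2V\ln k}=o(m)$, and so $N=(1+o(1))m$. The algorithm sets
$$t=\frac{1+\gamma/2}{\eta}\sqrt{2\varepsilon(1+4\eta)N\ln k},\qquad v=N-(1+\eta)t,$$
and calls BALANCE.

For large $k$ we have $t\ge\mathrm{disc}(w,O)+1$ and $|N-m|\le\eta t$. Thus $m-(1+2\eta)t\le v\le m-t$. Using $1+\eta\le\sqrt{1+4\eta}$, we get
$$\frac{m+v-t}{2m}\ge1-\frac{(1+\eta)t}{m}\ge1-\tau'>0.$$
Lemma 2.3 and a union bound over the clusters give the guarantee. Finally, $\tau<1$ implies $\eta\ge1/s$ for large $k$, so the running time is polynomial. ∎

## 4. Uniform Noise

Under uniform noise, small clusters receive many more false labels than true ones. Their sizes become hard to estimate, and this adds a second term to the answer. Write
$$\psi_{\rm u}(x)=\max\{1+2x,\psi(x)\}.$$

**Theorem 4.1** *In the uniform model, let $F=\varepsilon n/k$. Suppose that $s+\ln k=o(F)$, and let $\tau=\sqrt{2F\ln k}/(\eta s)$.*

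*(a) If $\tau'=(1+\gamma)\tau<1$, a polynomial-time algorithm achieves $\psi_{\rm u}(\tau')$-recovery with probability $1-o(1)$, for every clustering with sizes at least $s$.*

*(b) For every finite $\rho\le\psi_{\rm u}((1-\gamma)\tau)$, all conclusions of Theorem 3.1(b) hold in this model, on a set of $n$ points.*

**Proof of (a)** Take $L$ as before, and fix a cluster $O$ of size $m\ge s$. Let $w_p=(Y_p-\varepsilon/k)/\eta$ and $N=\sum_pY_p$. Apply Lemma 2.4 with $\alpha=0$ and $V=\mathbb EN=F+\eta m$. On the resulting event, $N=(1+o(1))V$. The algorithm sets
$$t=\frac{1+\gamma/2}{\eta}\sqrt{2N\ln k},\qquad v=\max\{s-t,\;w(P)-2t\},$$
and calls BALANCE.

For large $k$ we have $t\ge\mathrm{disc}(w,O)+1$, and hence $|w(P)-m|\le t$. It follows that $v\le m-t$ and
$$\frac{m+v-t}{2m}\ge\max\Big\{\frac{m+s-2t}{2m},\;1-\frac{2t}{m}\Big\}.\tag{1}$$
Since $s=o(F)$, we have $t\le\tau's$ when $m\le3s$, and $t/m\le\tau'/3$ when $m>3s$. There are three ranges.

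1. If $s\le m\le(1+2\tau')s$, the first term in (1) is at least $(m+s-2\tau's)/(2m)$. This is monotone in $m$, with endpoint values $1-\tau'$ and $1/(1+2\tau')$.
2. If $(1+2\tau')s\le m\le3s$, the second term is at least $1/(1+2\tau')$.
3. If $m>3s$, the second term is at least $1-\tau'$.

So (1) is always at least $1/\psi_{\rm u}(\tau')$. We conclude as in Section 3. ∎

## Appendix A. Basic Tools

We use three published results.

**Lemma A.1 (Stein, 1970, Chapter III)** *Let $(S_\lambda)_{\lambda\ge0}$ be a strongly continuous semigroup of self-adjoint, positivity-preserving operators on $L^2$ of a probability space, with $S_\lambda1=1$. Then $\|\sup_{\lambda>0}|S_\lambda H|\|_2\le C\|H\|_2$ for all $H\in L^2$, where $C$ is an absolute constant.*

**Lemma A.2 (Klein and Rio, 2005, Theorem 1.1)** *Let $X_1,\dots,X_n$ be independent. Let $Z=\sup_f\sum_if_i(X_i)$, where $f$ ranges over a countable family with $|f_i|\le1$ and $\mathbb Ef_i(X_i)=0$. If every such sum has variance at most $V$, then for $x>0$,*
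$$\Pr[Z\ge\mathbb EZ+x]\le\exp\Big(-\frac{x^2}{2V+4\mathbb EZ+3x}\Big).$$

Call a finite sum of independent Bernoulli and Poisson variables a *count*.

**Lemma A.3 (Darroch, 1964)** *If the mean of a count is an integer, that integer is a most likely value.*

Darroch treats Bernoulli sums. Poisson terms follow by taking limits of binomials with the same mean.

The *overlap* of two discrete distributions $\mu_0,\mu_1$ is $\sum_y\min\{\mu_0(y),\mu_1(y)\}$. The overlap of two product distributions is at least the product of the coordinate overlaps.

**Lemma A.4** *Suppose that $\sqrt V=o(\Delta)$ and $\Delta=o(V)$. Two counts with variances in $[V,4V]$ and means at most $2\Delta$ apart have overlap at least $\exp(-(1+o(1))\Delta^2/(2V))$.*

**Proof** Let $X$ be either count, and let $y$ be an integer within $\sqrt V$ of the midpoint of the two means. Put $\Lambda(\theta)=\ln\mathbb Ee^{\theta X}$. Checking each summand gives $|\Lambda'''|\le\Lambda''$, and hence
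$$e^{-|\theta|}\le\Lambda''(\theta)/\mathrm{Var}\,X\le e^{|\theta|}.$$
So $\Lambda'(\theta)=y$ has a solution with $|\theta|\le(1+o(1))\Delta/\mathrm{Var}\,X=o(1)$. For this solution,
$$\theta y-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du\le(1+o(1))\frac{\Delta^2}{2V}.$$

Tilting $X$ by $e^{\theta X-\Lambda(\theta)}$ gives a count with mean $y$ and variance $O(V)$. By Lemma A.3 and Chebyshev's inequality, it equals $y$ with probability $\Omega(V^{-1/2})$. Undoing the tilt gives
$$\Pr[X=y]\ge\Omega(V^{-1/2})\,e^{-(1+o(1))\Delta^2/(2V)}.$$
Sum over the at least $\sqrt V$ choices of $y$. The constant factor is absorbed because $\Delta^2/V\to\infty$. ∎

## Appendix B. Details of the Estimator

### B.1. Finding a balanced projection (proof of Lemma 2.3)

Let $A=\sum_p|w_p|$, and let $w(c)$ be the total weight located at $c$.

**Algorithm 1: BALANCE$(P,w,v)$.**

1. If $|v|>w(P)$, return any point.
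2. If some $c\in P$ has $2w(c)-w(P)\ge v$, return $c$.
3. Choose any $c\in P$, and let $R$ be the diameter of $P$.
4. Compute $(h,u)=\sum_pw_p\Phi_{c,R}(p)$, where $h\in\mathbb R^d$. If $\|(h,u-v)\|\le1$, return $c$.
5. Set $c\leftarrow c+\frac{R}{16A}h$ and then $R\leftarrow R\big(1-\frac{u-v}{16A}\big)$. Go to Step 4.

**Accuracy.** The hypotheses give $|v|\le m-t\le w(P)$, so Step 1 does not return. Put $b=(m-v+t)/2>0$. It suffices to prove that
$$\Big\|\sum_{p\in O}(p-c)\Big\|^2\le b\cdot\mathrm{cost}(O,c).\tag{2}$$
Indeed, $\mathrm{cost}(O,o)=\mathrm{cost}(O,c)-\frac1m\|\sum_{p\in O}(p-c)\|^2$, and $1-b/m$ is the claimed factor.

Suppose that Step 2 returns, and that $m_c$ points of $O$ lie at $c$. Letting $R\to0$ in Definition 2.2 gives $2m_c-m\ge v-t$. So at most $b$ terms of the sum in (2) are nonzero, and Cauchy–Schwarz proves (2).

Suppose that Step 4 returns. With $x_p=(p-c)/R$, we have
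$$\Big\|\sum_{p\in O}\Phi(x_p)-(0,v)\Big\|\le t.$$
For $z\in\mathbb R^d$, the vector $U_z=(z,(1-\|z\|^2)/2)$ has norm $(1+\|z\|^2)/2$. Direct expansion gives
$$\langle U_z,\Phi(x)\rangle+\frac{\|z\|^2-1}{2}-2\langle z,x\rangle+\|x\|^2=\frac{\|x\|^2\|x-z\|^2}{1+\|x\|^2}\ge0.$$
Sum this over $O$, and write $X=\sum_{p\in O}x_p$. We obtain
$$
\begin{aligned}
2\langle z,X\rangle-\sum_{p\in O}\|x_p\|^2
&\le\frac{(m-v)(\|z\|^2-1)+t(1+\|z\|^2)}2\\
&=b\|z\|^2-\frac{m-v-t}{2}\;\le\; b\|z\|^2.
\end{aligned}
$$
Taking $z=X/b$ proves (2).

**Running time.** Suppose that the algorithm reaches Step 3. Rescale so that distinct locations are at least $2$ apart, and let $\Gamma$ be the diameter. Consider the potential
$$G(c,R)=\sum_pw_p\ln(R^2+\|p-c\|^2)-(w(P)+v)\ln R.$$
Here $0\le w(P)+v\le2A$, and initially $G=O(A\ln\Gamma)$.

The function $(y,r)\mapsto G(c+Ry,R(1+r))$ has gradient $(-h,u-v)$ at the origin. This gradient has norm at most $2A$. The Hessian of $\ln\|z\|^2$ has norm $2/\|z\|^2$, so our function has Hessian norm at most $16A$ on $|r|\le1/2$. Step 5 is a gradient step of length at most $1/8$. It therefore decreases $G$ by at least $1/(32A)$.

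To bound $G$ from below, let $p_0$ be a location nearest to $c$. Put $E=R^2+\|p_0-c\|^2$ and $E_+=\max\{E,1\}$. Every other location $p$ satisfies $E_+\le R^2+\|p-c\|^2\le4\Gamma^2E_+$. Since $R^2\le E$,
$$G\ge\Big(w(p_0)-\frac{w(P)+v}2\Big)\ln E+(w(P)-w(p_0))\ln E_+-A\ln(4\Gamma^2).$$
If $E\ge1$, the first two terms sum to $\frac12(w(P)-v)\ln E\ge0$. If $E<1$, their sum is nonnegative because Step 2 did not return. Hence there are $O(1+A^2\ln\Gamma)$ iterations, each taking $O(nd)$ operations. ∎

### B.2. Controlling all centers and scales (proof of Lemma 2.4)

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Define a seminorm on $\mathbb C^P$ by
$$M(a)=\sup_{\lambda>0}\Big(\mathbb E_g\Big|\sum_pa_pe^{i\sqrt{2\lambda}\langle g,p\rangle}\Big|^2\Big)^{1/2}.$$

**Reducing to $M$.** We use the identities
$$\mathbb E\,e^{i\sqrt{2\lambda}\langle g,x\rangle}=e^{-\lambda\|x\|^2},\qquad
\mathbb E\,\langle g,u\rangle e^{i\sqrt{2\lambda}\langle g,x\rangle}=i\sqrt{2\lambda}\langle u,x\rangle e^{-\lambda\|x\|^2}.$$
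Translating or scaling $P$ does not change $M$. For $x_p=(p-c)/R$, Cauchy–Schwarz therefore gives
$$\Big|\sum_p\xi_pe^{-\lambda\|x_p\|^2}\Big|\le M(\xi),\qquad
\Big\|\sum_p\xi_px_pe^{-\lambda\|x_p\|^2}\Big\|\le\frac{M(\xi)}{\sqrt{2\lambda}}.$$
Letting $\lambda\to0$ also gives $|\sum_p\xi_p|\le M(\xi)$. Since
$$\Phi(x)=\int_0^\infty e^{-\lambda}e^{-\lambda\|x\|^2}(2x,2)\,d\lambda-(0,1),$$
we get $\|\sum_p\xi_p\Phi(x_p)\|\le(\sqrt{2\pi}+3)M(\xi)$. The centering term adds at most $|\sum_p\xi_p|$. Thus $Z\le7M(\xi)$.

**Bounding the expectation.** Let the $z_p$ be independent and uniform on the complex unit circle, and let $r_p=\mathrm{sign}(\mathrm{Re}\,z_p)$. Then $\mathbb E[z_p\mid r_p]=2r_p/\pi$. Symmetrization and Jensen's inequality give
$$\mathbb EM(\xi)\le2\,\mathbb EM((r_p\xi_p)_p)\le\pi\,\mathbb EM((z_p\xi_p)_p).$$

Fix $\xi$. On the torus of all $z$, define
$$H(z)=\Big|\sum_p\xi_pz_p\Big|^2,\qquad (S_\lambda H)(z)=\mathbb E_gH\big((z_pe^{i\sqrt{2\lambda}\langle g,p\rangle})_p\big).$$
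The operators $S_\lambda$ are convolutions with symmetric probability measures that form a weakly continuous convolution semigroup. So Lemma A.1 applies. Moreover,
$$M((z_p\xi_p)_p)^2=\sup_{\lambda>0}S_\lambda H(z),\qquad \|H\|_2\le\sqrt2\sum_p\xi_p^2.$$
Hence $\mathbb E_zM((z_p\xi_p)_p)^2=O(\sum_p\xi_p^2)$. Averaging over $\xi$ yields $\mathbb EZ=O(\sigma)$.

**Concentration.** By continuity, $Z$ is a countable supremum of sums $\sum_p\xi_pf(p)$ with $|f|\le2$ and variance at most $V$. Apply Lemma A.2 to $Z/2$. With probability at least $1-e^{-L}$,
$$Z\le\mathbb EZ+\sqrt{(2V+8\mathbb EZ)L}+6L\le\sqrt{2VL}+2\mathbb EZ+8L.$$
This is at most $T(V)$ for a suitable absolute constant $K$. ∎

## Appendix C. Impossibility Results

### C.1. The two-site construction

Assign each index $p\in[n]$ a *site* $x_p\in\{0,1\}$, and place a point at $e_p+x_pDe_0\in\mathbb R^{n+1}$. Consider a cluster of $m$ points with a fraction $f$ at site $1$. Its cost about its centroid is
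$$m-1+mf(1-f)D^2.\tag{3}$$
Thus $\mathrm{OPT}\ge n-k$. Every partition into $k$ nonempty clusters that do not mix the sites is optimal.

**Lemma C.1** *Let $\rho=1/(1-f_0)$ with $0<f_0<1$. Let $\beta\in(0,1]$ and $D^2=64/(\beta^3f_0)$. Let $z$ be the $e_0$-coordinate of a $\rho$-accurate center. If $f=0$, then $z\le\sqrt{\rho-1}$. If $f\ge(1+\beta)f_0$, then $z>\sqrt{\rho-1}$.*

**Proof** Put $r=\sqrt{\rho-1}=\sqrt{f_0/(1-f_0)}$. Accuracy and (3) give
$$|z-fD|\le r\big(1+D\sqrt{f(1-f)}\big),$$
which proves the first claim. In the second case, $1-f_0\ge\beta/2$ and $\sqrt{1+\beta}-1\ge0.4\beta$. Therefore
$$\frac zr+1\ge D\sqrt f\Big(\frac{\sqrt f}{r}-\sqrt{1-f}\Big)\ge D\sqrt{f_0(1-f_0)}\big(\sqrt{1+\beta}-1\big)>2.\qquad∎$$

**Lemma C.2** *Let $\theta$ be uniform in $\{0,1\}^r$. Given $\theta$, let $X_1,\dots,X_r$ be independent with $X_j\sim\mu_{\theta_j}$, where $\mu_0,\mu_1$ have overlap $\omega$. Any guess of $\theta$ from these observations succeeds with probability at most $(1-\omega/2)^r$. One further conditionally independent observation, whose law depends only on $\sum_j\theta_j$, increases this bound by a factor of at most $r+1$.*

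**Proof** The best success probability is $2^{-r}\sum_y\max_\theta\Pr[y\mid\theta]$. Bound the maximum of a product by the product of the maxima. Each $X_j$ contributes a factor $2-\omega$. The further observation has at most $r+1$ possible laws, so it contributes at most $r+1$. ∎

We use common notation for the three lower bounds:

| Theorem | Cluster size | $F$ | Confidence parameter |
|---|---|---|---|
| 2.1 | $s=m$ | $\sigma^2$ | $L$ as given |
| 3.1 | $s$ | $\varepsilon s$ | $L=\ln k$ |
| 4.1 | $s$ | $\varepsilon n/k$ | $L=\ln k$ |

In each case, $1\ll L\ll F$ and $\tau=\sqrt{2FL}/(\eta s)$. Set $a_0=(1-\gamma/2)\tau s$, and note that $a_0\gg L$.

Each cluster under test receives an independent, uniformly random *type*. A cluster of type $0$ has $(s,0)$ members at the two sites. A cluster of type $1$ has $(s-a,a)$. We choose the parameters as follows, using that a larger $\rho$ only makes the task easier.

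- **Case I: $a_0\ge s$.** Take $a=s$, any finite $\rho\ge2$, and $\beta=1/(\rho-1)$. This case includes $(1-\gamma)\tau\ge1$.
- **Case II: $a_0<s$.** Take $a=\lfloor a_0\rfloor$, $f_0=(1-\gamma)\tau$ and $\beta=\gamma/8$.

With $D$ as in Lemma C.1, a $\rho$-accurate center reveals the type.

In each proof below, the numbers of points at the two sites that carry a tested label will be independent counts. Their variances will lie between $(1-o(1))F/2$ and $3F/2$. Changing the type will move each mean by at most $(1+o(1))\eta a_0$. Applying Lemma A.4 at both sites then shows that the two types eventually have overlap
$$\omega\ge\exp\Big(-(1+o(1))\frac{\eta^2a_0^2}{2F}\Big)\ge e^{-(1-\gamma/2)L}.\tag{4}$$

### C.2. One cluster (proof of Theorem 2.1(b))

Let $v_0=q(1-q)$ and $v_1=(\eta+q)(\varepsilon-q)$. The assumptions give $m(1-\delta)\le(n-m)\delta$ and $\eta+q\le1-q$. Hence $mv_1\le(n-m)v_0$.

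Put $n_1=\lfloor\sigma^2/(2v_0)\rfloor$ points at site $1$ and the rest at site $0$. Since $n\ge3m$, we have $m\le n_1\le n-m$, so both types are feasible.

Given the type, choose the members of $O$ uniformly within each site. The bits are then exchangeable within a site, so their two sums are a sufficient statistic for the type.

For type $0$, both sums have variance $\sigma^2/2+O(1)$. Changing the type moves each mean by $\eta a$, and each variance by $a|v_1-v_0|\le\eta a=o(\sigma^2)$. Thus (4) holds. By Lemma C.2 with $r=1$, the average failure probability is at least $\omega/2>e^{-L}$. ∎

### C.3. Proportional noise (proof of Theorem 3.1(b))

Put $n/2$ points at each site. Choose $k-2$ disjoint tested clusters uniformly at random, subject to their types. The remaining points form two large clusters, one per site. By exchangeability, the table of counts by site and label is a sufficient statistic for the types.

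Hold $k,s,\varepsilon,D$ fixed and let $n\to\infty$. Given the types, the table entries for the tested labels converge jointly, in total variation, to independent variables. A cluster with $b$ members at a site contributes there the entry
$$\mathrm{Bin}(b,\eta)+\mathrm{Poi}(\varepsilon s/2).$$
Its variance lies in $[F/2,3F/2]$, so (4) holds for the limit.

The two large labels carry no information in this limit. To see this, condition on the clustering, on the labels of all members of tested clusters, and on all occurrences of tested labels. At either site, the count of the first large label is then an $O(1)$ shift of
$$\mathrm{Bin}\big(n/2-O(1),\,\pi+O(1/n)\big),\qquad \pi\in\{\varepsilon/2,\,1-\varepsilon/2\}.$$
Here $\pi$ depends only on the site, and the $O(1)$ terms are bounded in probability. This law approaches $\mathrm{Bin}(n/2,\pi)$ in total variation, whatever the types. The count of the second large label is determined by the other counts.

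Choose $n$ so large that the total approximation error is at most $1/k$. By Lemma C.2, recovery succeeds with probability at most
$$\big(1-\tfrac12k^{-1+\gamma/2}\big)^{k-2}+1/k=o(1).$$
By (3), the clustering costs at most $n-k+ksD^2$. This is $(1+o(1))\mathrm{OPT}$ when $n$ is large enough. In Case I no cluster mixes the sites, so the clustering is optimal. ∎

### C.4. Uniform noise (proof of Theorem 4.1(b))

We may assume that $s\ge\frac12\sqrt{F\ln k}$. Otherwise, raise $s$ to the ceiling of this value. This preserves the hypotheses and leaves $\tau\ge2$, so we are in Case I. In particular, $s\gg\ln k$.

Put $s'=s+(s^2\ln k)^{1/3}=(1+o(1))s$. We treat the two terms of $\psi_{\rm u}$ separately.

**The term $\psi$.** Split the points evenly between the sites, and let $n_x$ be the size of site $x$. Use $k-2$ tested clusters, now with *expected* member counts $(s',0)$ for type $0$ and $(s'-a,a)$ for type $1$. In Case I, take $a=s'$.

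Given the types, each point chooses its cluster independently. It joins a tested cluster with probability equal to that cluster's expected count at the point's site, divided by $n_x$. Otherwise it joins the large cluster of its site. These probabilities are valid because $ks=o(n)$.

Since $s,a\gg\ln k$, Chernoff bounds show that the following hold with probability $1-o(1)$:

- All clusters have at least $s$ points.
- Every tested cluster has $(1+o(1))s$ points.
- Every cluster of type $1$ has $(1+o(1))a$ points at site $1$.

On this event, Lemma C.1 recovers all types from $\rho$-accurate centers. In Case I the clustering is optimal. In Case II, (3) bounds its cost by $n-k+O(kaD^2)=n-k+O_\gamma(ks)$, which is $(1+o(1))\mathrm{OPT}$.

It remains to bound the probability of guessing the types. Given the types, the labels at site $x$ are independent and identically distributed. Give the observer $\mathrm{Poi}(n_x+n_x^{2/3})$ such labels instead. With probability $1-o(1)$ this is at least $n_x$, so the observer can simulate the original input.

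All counts by site and label are now independent Poisson variables. A tested cluster with expected member count $b$ at a site has a label count there with mean $(1+o(1))(F/2+\eta b)$. Changing its type moves this mean by $(1+o(1))\eta a$, so (4) holds. The laws of the large-label counts depend on the types only through their sum. By Lemma C.2, the success probability is at most
$$k\big(1-\tfrac12k^{-1+\gamma/2}\big)^{k-2}+o(1)=o(1).$$
Conditioning on the Chernoff event gives the required distribution over clusterings.

**The term $1+2\tau$.** Only Case II remains, and there $\tau<2$. Put $4ks=o(n)$ points at site $0$ and the rest at site $1$. Use expected member counts $(s',0)$ for type $0$ and $(s',2a)$ for type $1$. Set
$$\rho=1+2(1-\gamma)\tau,\qquad f_0=1-1/\rho,\qquad\beta=\gamma/8.$$
With probability $1-o(1)$, all sizes are at least $s$, all tested clusters have size $O(s)$, and every cluster of type $1$ satisfies
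$$f=(1+o(1))\frac{2a_0}{s+2a_0}\ge(1+\gamma/6-o(1))f_0.$$
So Lemma C.1 again recovers the types. Since $a=O_\gamma(f_0s)$, the cost is again $n-k+O_\gamma(ks)$.

After passing to Poisson counts, a tested label has the same law at site $0$ under both types. At site $1$ its variance is $(1+o(1))F$, and its two means differ by $(2+o(1))\eta a$. Lemma A.4 with $\Delta=(1+o(1))\eta a_0$ gives (4) once more, and the same application of Lemma C.2 completes the proof. ∎
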